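# Under SETH, Greedy Brown Clustering Needs Nearly Cubic Time in the Worst Case

Claude

*Autonomous unpublished manuscript*

## Abstract

The greedy clustering algorithm of Brown *et al.* (1992) takes $O(N+n^3)$ time on a corpus with $N$ tokens and $n$ word types, or $O(N+nm^2)$ time with a window of $m$ active clusters. Stratos *et al.* (2014) gave a spectral alternative that is ten times faster in experiments but no faster asymptotically. We show that this advantage can be made polynomial in the worst case, assuming the Strong Exponential Time Hypothesis (SETH). Under SETH, no algorithm computes the greedy hierarchy in time $O(n^{3-\varepsilon})$, even when $N=O(n^2)$. Nor does any algorithm compute the output of the standard windowed version in time $O(nm^{2-\varepsilon})$, even when $n=\lceil m^\beta\rceil$ and $N\le nm^{1+\delta}$, for any fixed $\beta>1$ and $\delta>0$. In contrast, a randomized variant of the spectral algorithm uses $\tilde O(N+nm^{1.372})$ arithmetic operations and retains the separation guarantee of Stratos *et al.* under the same hypothesis.

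## 1 INTRODUCTION

Brown clustering (Brown *et al.*, 1992) builds a hierarchy of words by repeatedly merging the two clusters whose union loses the least bigram mutual information. Its running time has long been its main drawback. After counting bigrams, the original algorithm takes $O(n^3)$ time for $n$ word types. The version used in practice keeps a window of $m$ active clusters and takes $O(nm^2)$ time (Liang, 2005).

Stratos *et al.* (2014) proposed to embed the words by a singular value decomposition (SVD) and then apply Ward's method with the same window. They report a runtime of $O(N+\gamma nm^2)$, where $N$ is the corpus length and $\gamma$ depends on the data. They attribute their tenfold speedup to constant factors. In particular, they identify an update that the Brown algorithm performs for every pair of clusters after every merge, and leave open whether its overhead can be reduced (their Section 6.3.1).

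This paper shows that the two methods differ by more than a constant.

1. Under SETH, the exponents in $O(n^3)$ and $O(nm^2)$ are optimal in the worst case (Theorems 5.1 and 5.2). The second claim concerns Liang's windowed objective and holds for $n=\lceil m^\beta\rceil$ with any fixed $\beta>1$. Both bounds apply to every algorithm that produces the greedy output, however it is computed.

2. Sparsity does help. With $E$ distinct bigrams, the Brown algorithm can be run in $\tilde O(N+m\min\{nm,E\})$ operations (Theorem 6.1).

3. The spectral method can be run in $\tilde O(N+nm^{\omega-1})$ operations, where $\omega\le 2.372$ is the exponent of matrix multiplication (Theorem 6.2). The clustering stage is reproduced exactly, with no dependence on $\gamma$. The SVD is replaced by a sketch that satisfies the same separation guarantee with high probability.

On the hard corpora, the gap between the two methods is therefore a factor of at least $m^{0.62}$.

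Section 2 reviews earlier work, and Section 3 fixes notation. Section 4 describes merge losses and a way to control them. Section 5 proves the lower bounds. Section 6 states the upper bounds, which are proved in the appendices.

## 2 BACKGROUND

### 2.1 THE BROWN CLUSTERING ALGORITHM

For sets of words $c,c'$, let $N(c)$ count the tokens in $c$, and let $N(c,c')$ count the positions where a token in $c$ is followed by a token in $c'$. A collection $\mathcal C$ of disjoint active clusters has quality

$$Q(\mathcal C)=\sum_{c,c'\in\mathcal C}N(c,c')\log\frac{N(c,c')\,N}{N(c)N(c')}.\tag{1}$$

The *loss* $L(u,v)$ is the decrease in $Q$ when clusters $u$ and $v$ are merged. Figure 1 gives the algorithm.

> **Input:** a corpus; its word types $w_1,\dots,w_n$ in order of nonincreasing count; a window size $m\le n$.
>
> **Output:** a binary hierarchy on the word types.
>
> 1. Activate $w_1,\dots,w_m$ as singleton clusters.
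> 2. For $i=m+1,\dots,n$: activate $\{w_i\}$, then merge an active pair of least loss.
> 3. Keep merging pairs of least loss until one cluster remains.

Figure 1: Greedy Brown clustering. The original algorithm is the case $m=n$.

The $m$ clusters left after Step 2 form the *flat clustering*. As in Liang's implementation, Eq. (1) uses full unigram counts and omits bigrams that involve inactive words. This convention is irrelevant when $m=n$.

Ties can affect the output (Ciosici, 2015). To make our bounds independent of rounding and of ties between merges, we call a run *valid* if every merge has loss at most one more than the minimum. An algorithm may return the output of any valid run. The order of equally frequent words is part of the input. In our corpora it is also their order of first occurrence.

### 2.2 CONDITIONAL LOWER BOUNDS AND AGGLOMERATIVE CLUSTERING

In the 3-Orthogonal Vectors problem (3-OV), we are given three lists of vectors in $\{0,1\}^d$. We must decide whether some $a,b,c$, one from each list, satisfy $\sum_i a_ib_ic_i=0$.

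**Assumption 2.1** (3-OV hypothesis). *For every $\varepsilon>0$, no bounded-error randomized algorithm solves 3-OV for lists of length $\nu$ and dimension $d\le\log^2\nu$ in time $O(\nu^{3-\varepsilon})$.*

SETH, stated for randomized algorithms, implies this assumption (Williams, 2005; see Vassilevska Williams, 2018). It is the only hardness assumption we use.

We know of no earlier superquadratic lower bound for the Brown algorithm. The closest work concerns other problems. Karthik and Manurangsi (2019) proved that finding a closest pair of $n$ points needs $n^{2-o(1)}$ time under SETH, which bounds the cost of the first merge of a geometric linkage. We use their Reed–Solomon gadget in Lemma 5.1. Bateni *et al.* (2024) proved a conditional $n^{3/2-o(1)}$ bound for combinatorial algorithms for average linkage on sparse graphs. Their reduction also uses scheduled merges to carry out successive tests. Our bounds are cubic and also cover algebraic algorithms.

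Our upper bounds combine known tools: small-to-large merging, stored-distance updates (Lance and Williams, 1967), randomized range finding (Halko *et al.*, 2011), and sparse subspace embeddings (Nelson and Nguyen, 2013; Cohen, 2016).

## 3 NOTATION

We write $[n]=\{1,\dots,n\}$. Logarithms have base 2, and $0\log0=0$. The notation $\tilde O$ hides polylogarithmic factors. Norms are Euclidean for vectors and spectral for matrices, and $\sigma_m$ denotes the $m$-th largest singular value. We assume $N\ge3$ and put

$$f(x)=x\log x,\qquad \psi(a,b)=f(a+b)-f(a)-f(b).$$

Let $\omega$ be any exponent for which $m\times m$ matrices can be multiplied in $O(m^\omega)$ operations. The value $2.372$ is admissible (Vassilevska Williams *et al.*, 2024).

Upper bounds count arithmetic operations, including logarithms and square roots. A dense $r\times r$ eigendecomposition is charged $\tilde O(r^\omega)$ operations, the cost of computing it to inverse-polynomial accuracy (Banks *et al.*, 2020).

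## 4 MERGE LOSSES

### 4.1 DECOMPOSITION BY CONTEXT

Fix $u,v\in\mathcal C$, and let $\mathcal C'$ be the collection obtained by merging them. Define

$$\phi(a,b)=a\log\Big(1+\frac{N(v)}{N(u)}\Big)+b\log\Big(1+\frac{N(u)}{N(v)}\Big)-\psi(a,b).\tag{2}$$

Merging first the two rows and then the two columns of the bigram table gives

$$L(u,v)=\sum_{c\in\mathcal C}\phi\big(N(u,c),N(v,c)\big)+\sum_{c\in\mathcal C'}\phi\big(N(c,u),N(c,v)\big).\tag{3}$$

We call the summands the *right* and *left terms* of the context $c$. The *rates* of a term $\phi(a,b)$ are $p=a/N(u)$ and $p'=b/N(v)$. Both lie in $[0,1]$. We will often use

$$\phi(a,0)=a\log\big(1+N(v)/N(u)\big),\tag{4}$$

which equals $a$ when $N(u)=N(v)$.

**Lemma 4.1.** *Every term satisfies the following.*

1. $\frac14\min\{N(u),N(v)\}(p-p')^2\le\phi(a,b)\le N(u)\,|p-p'|\log N$.
2. *If $p,p'\ge1/4$, then $\phi(a,b)\le3N(u)(p-p')^2$.*
3. *Changing $a$ by one, with $b,N(u),N(v)$ fixed, changes $\phi(a,b)$ by at most $2\log N$.*

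*Proof.* Let $\bar p=(a+b)/(N(u)+N(v))$. Then

$$\phi(a,b)=N(u)f(p)+N(v)f(p')-(N(u)+N(v))f(\bar p).$$

By Taylor's theorem, this is $\frac{N(u)N(v)}{2(N(u)+N(v))}(p-p')^2$ times an average of $f''$ between $p$ and $p'$. We have $f''\ge1$ on $(0,1]$ and $f''\le6$ on $[1/4,1]$. This gives the lower bound in part 1, and part 2.

The function $\phi$ is convex and positively homogeneous, hence subadditive, and it vanishes when $p=p'$. If $p\ge p'$, then

$$\phi(a,b)\le\phi((p-p')N(u),0)\le(p-p')N(u)\log N.$$

Otherwise $\phi(a,b)\le\phi(0,(p'-p)N(v))\le(p'-p)N(u)\log e$. This completes part 1.

For part 3, increasing $a$ by one increases the first summand of Eq. (2) by a number in $[0,\log N]$. It increases $\psi$ by a number in $[0,\log(eN)]$. $\square$

In particular, all terms are nonnegative, and a term with equal rates is zero.

### 4.2 BUILDING A CORPUS

A *blueprint* consists of:

- A positive multiple $W$ of 4.
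- A set of *ordinary words*, partitioned into *groups*, some of which may be empty.
- A count $N(x)\ge W$, divisible by 4, for each ordinary word $x$.
- A multiset of *links* $x\to y$ between ordinary words, whose degrees satisfy $\mathrm{in}(x)+\mathrm{out}(x)\le N(x)/4$. A *loop* $x\to x$ contributes to both degrees.

To obtain a corpus, give each group $G$ a new *anchor* word $\alpha_G$ with count $N(\alpha_G)=W+\sum_{x\in G}N(x)$. Form these phrases:

- One phrase "$x\,y$" for each link $x\to y$.
- $N(x)/2$ copies of "$x\,\alpha_G$" for each $x\in G$.
- $N(\alpha_G)/4$ copies of "$\alpha_G\,\alpha_G$" for each $G$.
- Enough one-word phrases to bring each word to its count.

Concatenate the phrases with a separator word $\diamond$ before, between and after them. Append separators until $N(\diamond)$ is eight times the total count of the other words. Every word other than $\diamond$ has a one-word phrase, so we may choose the order of their first occurrences. The length $N$ is linear in the sum of the ordinary and anchor counts, and does not depend on the links.

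For $x\in G$ we have

$$N(x,\alpha_G)=\tfrac12N(x),\quad N(x,\diamond)=\tfrac12N(x)-\mathrm{out}(x),\quad N(\diamond,x)=N(x)-\mathrm{in}(x).\tag{5}$$

A merge is *internal* if both clusters lie in one group. By Eq. (5), the anchor terms of an internal merge vanish. The separator terms vanish when we merge two words with equal counts, in-degrees and out-degrees.

**Lemma 4.2.** *Suppose the separator and all anchors are active, and all merges so far were internal. Then every non-internal merge has loss at least $W/256$.*

*Proof.* The rate $N(u,\alpha_G)/N(u)$ is $1/2$ if $u\subseteq G$, and $1/4$ if $u=\{\alpha_G\}$. It is at most $1/8$ if $u=\{\diamond\}$, and zero otherwise. Thus any non-internal pair has rates differing by at least $1/8$ at some anchor. All counts are at least $W$, so Lemma 4.1(1) gives the claim. $\square$

## 5 LOWER BOUNDS FOR THE BROWN ALGORITHM

### 5.1 AN OVERVIEW OF THE APPROACH

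In Ward's method, merging two clusters leaves the cost of every disjoint pair unchanged. In the Brown algorithm, clusters also serve as contexts, so one merge can change the losses of quadratically many pairs.

We use this to maintain a set of *query words* whose pairwise losses encode Hamming distances. Other merges repeatedly rewrite the encoded strings. At scheduled times, the algorithm must choose between the closest query pair and a merge of known loss. Its choice answers a closest-pair question. One run answers a long sequence of such questions, which together encode a 3-OV instance.

### 5.2 FROM ORTHOGONAL TRIPLES TO STRINGS

The first lemma produces the questions. Part (a) adapts the construction of Karthik and Manurangsi (2019). Part (b) will let us concatenate the strings without interference.

**Lemma 5.1.** *Fix an integer $K\ge1$. Let $q\ge K$ be prime, $M=q^K$, and $R=2M$. Take a 3-OV instance with list lengths $M,M,T_0$ and dimension $d\ge1$. One can construct a set $V$ of size $R$, nonnegative integers*

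$$T=O(T_0\log M),\qquad D=3d+2dq^2,\qquad \Delta\le D,\qquad\Lambda\le2D,$$

*and strings $x_t(v),x'_t(v)\in\{0,1\}^D$ for $t\in[T]$ and $v\in V$, in time $\tilde O(M^2+TMD)$. Their Hamming distances $\mathrm{dist}_t$ and $\mathrm{dist}'_t$ have the following properties. Call a pair $v\ne w$* close *if $\mathrm{dist}_t(v,w)\le\Delta$ for some $t$.*

*(a) A close pair exists if and only if an orthogonal triple exists.*

*(b) For all $t$ and $v\neq w$, we have $\mathrm{dist}_t(v,w)+\mathrm{dist}'_t(v,w)\ge\Lambda$. For a close pair, equality holds for every $t$.*

*Proof.* Let $\mathcal P$ be the polynomials in $\mathbb F_q[X]$ of degree below $K$, and let $V=\mathcal P\cup(X^K+\mathcal P)$. Two distinct elements of $V$ agree at no more than $K$ points. Call them a *contact pair* if they agree at exactly $K$ points. The contact pairs are the pairs $\{p,X^K+p'\}$ with $p'-p\in S$, where

$$S=\{s\in\mathcal P: X^K+s\text{ has }K\text{ distinct roots in }\mathbb F_q\}.$$

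We have $|S|=\binom qK\ge M/K^K$. By averaging, some translate of $S$ covers a $K^{-K}$ fraction of any given subset of $\mathcal P$. Greedy selection therefore finds $O(\log M)$ translates $S+r$ that cover $\mathcal P$, in time $\tilde O(M^2)$.

Index the first two lists as $(a_p)$ and $(b_p)$ for $p\in\mathcal P$. Let $t$ range over pairs $(c,r)$, where $c$ is in the third list and $r$ is a selected shift. The string $x_t(v)$ has two parts.

- The *payload* has length $3d$. For $v=p$, encode $a_p\wedge c$ bitwise by $0\mapsto100$ and $1\mapsto111$. For $v=X^K+p'$, encode $b_{p'+r}$ by $0\mapsto110$ and $1\mapsto000$.
- The *code* consists of $2d$ copies of the indicator vector of the graph of $v$ in $\mathbb F_q^2$.

Obtain $x'_t(v)$ by complementing the payload when $v\in X^K+\mathcal P$, and leaving the string unchanged otherwise.

Put $\Gamma=4d(q-K)$, $\Delta=\Gamma+d$ and $\Lambda=2\Gamma+3d$. The codes of a non-contact pair are at distance at least $\Gamma+4d$. Such a pair is never close, and it satisfies the inequality in (b). For a contact pair $\{p,X^K+p'\}$,

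$$\mathrm{dist}_t=\Gamma+d+2\langle a_p\wedge c,\,b_{p'+r}\rangle,\qquad \mathrm{dist}_t+\mathrm{dist}'_t=\Lambda.$$

This proves (b). Since the translates cover $\mathcal P$, every input triple appears in the first formula for some $t$ and some contact pair. This proves (a). $\square$

### 5.3 THE ORIGINAL ALGORITHM

**Theorem 5.1.** *Under Assumption 2.1, for every $\varepsilon>0$, no algorithm computes the hierarchy of a valid run with $m=n$ in time $O(n^{3-\varepsilon})$. This holds even for corpora with $N=O(n^2)$.*

Take the strings of Lemma 5.1. For $v\in V$, form the concatenation

$$x'_1(v)\,x_1(v)\cdots x'_T(v)\,x_T(v),$$

which has length $J=2DT$. Let $\mathrm{suf}_j(v,w)$ be the Hamming distance on positions $j,\dots,J$. Set $\tau_j=\Delta+(T-t)\Lambda$ if $j$ is the first position of the block $x_t$, and $\tau_j=-1$ otherwise. Then $-1\le\tau_j\le J$, and Lemma 5.1(b) gives

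$$\{v,w\}\text{ is close}\iff \mathrm{suf}_j(v,w)\le\tau_j\text{ for some }j.\tag{6}$$

We build a blueprint that erases one position at a time. Put

$$P=2J+3,\qquad H=P+2R+1,\qquad W=2^{12}H.$$

All ordinary words have count $W$. The query words $V$ form one group. For each $j\in[J]$, the *twins* $\{y_j^0,y_j^1\}$ form a group. There are also singleton groups for $y_{J+1}^0$, for $y_{J+1}^1$, and for a word $\bar v$ associated with each $v\in V$. The links are:

- $H$ loops at each $v\in V$.
- Two links $v\to y_j^b$ and two links $\bar v\to y_j^{1-b}$, where $b$ is bit $j$ of the concatenation for $v$.
- $P$ links $y_j^b\to y_{j+1}^b$, for $j\in[J]$ and $b\in\{0,1\}$.
- $2\tau_j+2$ loops at each $y_j^b$, for $j\in[J]$.

Every word has total degree at most $4H$, so this is a blueprint.

**Lemma 5.2.** *Let $j\in[J]$, and suppose the merges so far are exactly those of twins $1,\dots,j-1$. If $\mathrm{suf}_j(v,w)>\tau_j$ for all query pairs, a valid run next merges twins $j$. Otherwise it next merges a query pair with $\mathrm{suf}_j(v,w)\le\tau_j$.*

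*Proof.* Words in the same group have equal counts and degrees, so only links contribute to internal losses.

Consider query words $v,w$. Their loops give two right terms equal to $H$, and the left term $\phi(H,H)=0$. A merged pair of twins gives $\phi(2,2)=0$. An unmerged pair gives 4 if the two bits differ, and 0 otherwise. Hence

$$L(v,w)=2H+4\,\mathrm{suf}_j(v,w).\tag{7}$$

Now consider twins $i\ge j$. Their successors contribute $2P$, their loops contribute $4\tau_i+4$, and the $2R$ words $v,\bar v$ contribute $4R$. These sum to

$$\theta_i=2H+4\tau_i+2.$$

Their predecessors contribute a further $2P$ if $i>j$. If $i=j$, the predecessors are merged or absent and contribute nothing.

Thus twins $j$ have loss $\theta_j\le4H$. Later twins have loss at least $2H-2+2P\ge\theta_j+2$. Non-internal merges have loss at least $16H$ by Lemma 4.2. By Eq. (7), a query pair has loss at most $\theta_j-2$ if $\mathrm{suf}_j\le\tau_j$, and at least $\theta_j+2$ otherwise. Both claims follow. $\square$

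*Proof of Theorem 5.1.* We may assume $\varepsilon\le1$. Given a 3-OV instance of size $\nu$, choose a prime $q$ with $\nu\le M=q^K=O(\nu)$. Pad the first two lists by repetition and take $T_0=\nu$. The resulting corpus has

$$n=\Theta(J+R)=\tilde O(\nu^{1+2/K}),\qquad N=O(nW)=O(n^2),$$

and can be written in time $\tilde O(n^2)$.

If a close pair exists, Eq. (6) and Lemma 5.2 show that some close pair is merged while both words are singletons. That pair forms two sibling leaves of the hierarchy. There are at most $M$ pairs of sibling query leaves, and each can be tested for closeness in time $O(TD)$. By Lemma 5.1(a), these tests decide the instance.

An $O(n^{3-\varepsilon})$ algorithm would therefore solve 3-OV in time $\tilde O(\nu^{(1+2/K)(3-\varepsilon)})$. For a large constant $K$, this contradicts Assumption 2.1. $\square$

### 5.4 THE WINDOWED ALGORITHM

**Theorem 5.2.** *Fix $\beta>1$ and $\varepsilon,\delta>0$. Under Assumption 2.1, no algorithm computes the hierarchy of a valid run of Figure 1 in time $O(nm^{2-\varepsilon})$. The same holds for the flat clustering. Both claims hold even when $n=\lceil m^\beta\rceil$ and $N\le nm^{1+\delta}$.*

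The window cannot hold all the strings, so their positions must enter and leave. We represent each position by a *data word*. A data word is expensive to merge until its *keys* arrive, and cheap afterwards. Each round of data is followed by its complement, which erases its effect on the query words. *Test words* supply the merges of known loss.

#### 5.4.1 The Blueprint

Take the strings of Lemma 5.1 and any $m\ge R+3D+6$. Let $\lambda$ be an integer with $\lambda\ge\log N$; we choose it in the final proof. Put

$$g=20\lambda,\quad s=gDR,\quad H=8\lambda s,\quad k=4H/R=640\lambda^2D,\quad W=2^{12}H.$$

The nonempty groups are as follows.

| Group | Words | Counts |
|---|---|---|
| Query | $v\in V$ | $W+4gDT$ |
| Data, one for each $i\in[D]$ | $y_{r,i}$ for $0\le r\le2T$ | $W$ |
| Key | $z_0$; $z_{r,l}$ for $r\in[2T]$, $l\in[k]$; any number of spare keys | $kW$ for $z_0$, otherwise $W$ |
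| Test | $e_0,\dots,e_T$ | $64W$ for $e_0$, otherwise $W$ |

The links are:

- $H$ loops at each query word, and $s$ loops at each data word.
- For each $v,t,i$, $g$ links from $v$ to $y_{2t-1,i}$ if bit $i$ of $x_t(v)$ is 1, and to $y_{2t,i}$ otherwise.
- $R$ links $y_{r,i}\to z_{r,l}$ for all $r\ge1$, $i$ and $l$.
- $4H$ links $y_{0,i}\to z_0$ for each $i$.
- $h_t$ loops at $e_t$ for $t\ge1$, where $0\le h_t\le H/2$ is chosen in Lemma 5.4.

Query words have total degree $2H+gDT$, and $z_0$ has total degree $kDR$. Every other word has total degree at most $5H$. Thus the degree condition holds. Every data word has exactly $4H$ links to keys.

Initially we activate the separator, all anchors, all query words, $z_0$, $e_0$, and all $y_{0,i}$ and $y_{1,i}$. This gives $R+3D+6$ words. Add empty groups until their anchors bring the number to $m$.

The remaining words all have the minimum count $W$. For $t=1,\dots,T$, they arrive in the order

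$$e_t,\quad(z_{2t-1,l})_l,\quad(y_{2t,i})_i,\quad(z_{2t,l})_l,\quad(y_{2t+1,i})_i,$$

with the last block omitted when $t=T$. The spare keys arrive last.

The cluster containing $z_0$, $e_0$ or $y_{0,i}$ is the *register* of its group. A data word is *locked* if none of the keys it links to is active. It is *unlocked* if all of those keys lie in the key register.

#### 5.4.2 Losses

The next lemma separates cheap merges from expensive ones.

**Lemma 5.3.** *Suppose all merges so far were internal.*

1. *Merging a newly arrived key with the key register has loss at most $s/6$.*
2. *Merging a singleton data word with another cluster in its group has loss at least $s$.*
3. *Merging an unlocked singleton with a cluster of unlocked words in its group has loss at most $H$.*
4. *Merging a locked singleton with a cluster of unlocked words in its group has loss at least $4H$.*
5. *Merging two singleton query words has loss at least $2H$.*

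*Proof.* In parts 1–4, let $u$ be the singleton and $v$ the other cluster. Then $N(u)=W\le N(v)$.

(1) Keys have no outgoing links, so the right terms vanish. Each key, including $z_0$, has in-degree at most $DR/W$ times its count. The rate differences of the left terms therefore sum to at most $2DR/W$ over data contexts, plus $DR/W$ for the separator. Lemma 4.1(1) bounds the loss by $3DR\lambda\le s/6$.

(2) The right term of context $u$ is $\phi(s,0)\ge s$.

(3) Both clusters have rate $4H/W$ toward the key register, and they have equal rates toward the separator. The right contexts $u$ and $v$ each give a rate difference of $s/W$. The left context $u\cup v$ has equal rates. The rate differences of the query contexts sum to at most $2gR/W$, and the left separator term adds at most $gR/W$. The loss is at most $(2s+3gR)\lambda\le H$.

(4) The rates toward the key register are $0$ and $4H/W$. With $\xi=N(v)/W\ge1$, this term equals $4H\xi\log(1+1/\xi)\ge4H$.

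(5) The loops give two right terms equal to $H$. $\square$

We now choose the loops on the test words so that they act as thresholds.

**Lemma 5.4.** *One can choose $h_1,\dots,h_T$ in time $\tilde O(T)$ so that, for every $t$, merging $\{e_t\}$ with $\{e_0,\dots,e_{t-1}\}$ after only internal merges has loss in*

$$[\,2H+g\Delta+3\lambda,\ \ 2H+g\Delta+13\lambda\,].\tag{8}$$

*This interval is contained in $[2H,3H]$.*

*Proof.* The last claim follows from $g\Delta+13\lambda\le2gD\le s\le H$.

Suppose $h_1,\dots,h_{t-1}$ have been chosen. Test words have no links other than loops, so the loss is a function $\ell(h)$ of $h=h_t$ alone. Let $\rho\le H/(2W)$ be the number of loops in the register divided by its count.

At $h=0$, those loops give one right term and one left term, each at most $\rho W\log e$. The two separator terms are each at most $3W\rho^2$ by Lemma 4.1(2). Thus

$$\ell(0)\le H\log e+\frac{3H^2}{2W}<2H.$$

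At $h=H/2$, the right term of context $\{e_t\}$ is at least $(H/2)\log65>3H$. Increasing $h$ by one changes four terms, each by one in its first argument. By Lemma 4.1(3), $|\ell(h+1)-\ell(h)|\le8\lambda$.

Let $\theta=2H+g\Delta+4\lambda$, and evaluate $\ell$ to additive error at most one. Bisection finds consecutive integers $h-1,h$ whose computed values are respectively below $\theta$ and at least $\theta$. Then $\theta-1\le\ell(h)\le\theta+1+8\lambda$, so we take $h_t=h$. $\square$

#### 5.4.3 The Run

**Lemma 5.5.** *If a close pair exists, every valid run merges some close pair of singleton query words during Step 2. Otherwise, every query word is a singleton in the flat clustering.*

*Proof.* Say that the run is in *state $r$* if all merges have been internal and the following hold:

- The query words are singletons.
- The active keys are $z_0$ and those of rounds below $r$, and they form one cluster.
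- The active test words form one cluster.
- The active part of data group $i$ consists of the register $\{y_{0,i},\dots,y_{r-1,i}\}$ and the locked singleton $\{y_{r,i}\}$.

The run begins in state 1. Non-internal merges have loss at least $16H$, and in each case below a merge of loss at most $3H$ is available. We therefore need only compare internal merges.

*A test word arrives.* The word $e_t$ arrives in state $2t-1$. Every query word has exactly $g(t-1)$ links to each data register, so those terms vanish for a query pair. Query words have equal counts and degrees. It follows that

$$L(v,w)=2H+g\,\mathrm{dist}_t(v,w).$$

Data merges have loss at least $4H$, and the test merge has loss in the interval (8). Recall that $g=20\lambda$. If some pair has $\mathrm{dist}_t\le\Delta$, the run merges such a pair, and we are done. Otherwise it merges $e_t$ into the test register and remains in state $2t-1$.

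*The keys of round $r$ arrive.* By parts 1, 2 and 5 of Lemma 5.3, each key is immediately merged into the key register. Afterwards all the words $y_{r,i}$ are unlocked singletons.

*The data of round $r+1$ arrive.* These $D$ words are locked. At each arrival, fewer than $D$ merges have occurred in this phase, so some $y_{r,i}$ is still a singleton. Merging it with its register has loss at most $H$. Every internal merge of another kind has loss at least $2H$, by parts 4 and 5. Each arrival therefore moves one word of round $r$ into its register. After $D$ arrivals, the run is in state $r+1$.

Finally, spare keys are absorbed just as the other keys are. Induction over the arrivals proves the lemma. $\square$

*Proof of Theorem 5.2.* We may assume $\varepsilon\le1/2$. Fix $K$ with $3/K<\min\{\varepsilon,\delta\}$. Given a 3-OV instance of large size $\nu$, choose a prime $q$ with $M=q^K=\Theta(\nu^{1/\beta})$. Set

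$$m=3M,\qquad n=\lceil m^\beta\rceil=\Theta(\nu),\qquad T_0=\lfloor n/m^{3/K}\rfloor,\qquad\lambda=\lceil3\log n\rceil.$$

Split the three lists into blocks of lengths $M,M,T_0$, padding by repetition. This gives $O(\nu^2m^{-2+3/K})$ subinstances.

For each subinstance, $D=\tilde O(m^{2/K})$, so $m\ge R+3D+6$. Without spare keys, the corpus has $m+O(TD\lambda^2)=o(n)$ word types. Add spare keys to reach exactly $n$. Since $k,DT\le n$ and $gR\le W$, the corpus length is

$$N=O(nW)=\tilde O(nm^{1+2/K}).$$

For large $\nu$, this is at most $nm^{1+3/K}$. Hence $N\le nm^{1+\delta}$ and $N\le n^3$, so $\lambda\ge\log N$ as required. The corpus can be constructed in time $O(nm^{1+3/K})$.

By Lemmas 5.1 and 5.5, the subinstance has an orthogonal triple exactly when two query words share a flat cluster. Given the hierarchy instead, we test sibling query leaves as in Theorem 5.1, in time $O(MTD)$.

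Suppose either output could be computed in time $O(nm^{2-\varepsilon})$. Repeating each call $O(\log\nu)$ times controls the error probability. We would then solve the original instance in time

$$\tilde O\big(\nu^2m^{-2+3/K}\cdot nm^{2-\varepsilon}\big)=\tilde O\big(\nu^{3-(\varepsilon-3/K)/\beta}\big),$$

contradicting Assumption 2.1. $\square$

## 6 UPPER BOUNDS

### 6.1 THE BROWN ALGORITHM ON SPARSE CORPORA

The lower bounds leave room for a faster implementation when there are few distinct bigrams.

**Theorem 6.1.** *On a corpus with $E$ distinct bigrams, Figure 1 can be run in $\tilde O(N+m\min\{nm,E\})$ operations.*

The proof is in Appendix A. In particular, $\tilde O(m)$ operations per token always suffice. Theorem 5.2, with $\delta<\varepsilon$, shows that time $O(Nm^{1-\varepsilon})$ is impossible under Assumption 2.1.

### 6.2 COMPARISON TO THE SPECTRAL ALGORITHM

We recall the setting of Stratos *et al.* (2014). Each word $x$ has a class $C(x)\in[m]$. The emission matrix $O\in\mathbb R^{n\times m}$ has columns summing to one, and $O_{x,C(x)}$ is the only nonzero entry in row $x$. Its entrywise square root $\sqrt O$ thus has orthonormal columns.

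Under their full-rank assumptions, the normalized bigram matrix $\Omega\in\mathbb R^{n\times n}$ has rank $m$ and factors as $\Omega=\sqrt O\tilde A^\top$ (their Lemmas 5.1 and 5.2). Its empirical estimate $\hat\Omega$ has $E$ nonzero entries and can be formed in $\tilde O(N)$ operations. Their Theorem 5.2 assumes

$$\|\hat\Omega-\Omega\|\le0.07\,\sigma_m(\Omega)\min_x\sqrt{O_{x,C(x)}},\tag{9}$$

and concludes that their word embedding $\mu$ satisfies

$$C(x)=C(x')\ne C(x'')\implies\|\mu_x-\mu_{x'}\|<\|\mu_x-\mu_{x''}\|.\tag{10}$$

Their clustering stage is Figure 1 with the loss replaced by Ward's cost $\frac{|c||c'|}{|c|+|c'|}\|\mu_c-\mu_{c'}\|^2$, where $\mu_c$ is the mean vector of cluster $c$.

**Theorem 6.2.** *Both stages can be accelerated as follows.*

1. *A randomized algorithm computes an embedding in $\mathbb R^m$ in $\tilde O(N+nm^{\omega-1})$ operations. Whenever Eq. (9) holds, this embedding satisfies Eq. (10) with probability at least $1-1/n$.*
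2. *For any $n$ vectors in $\mathbb R^m$, the windowed Ward hierarchy can be computed exactly in $\tilde O(nm^{\omega-1})$ operations.*

The proof is in Appendix B. On the corpora of Theorem 5.2 with $\delta\le0.372$, this spectral method uses $\tilde O(nm^{1.372})$ operations. Under Assumption 2.1, the Brown output requires $nm^{2-o(1)}$ time on the same family.

## 7 CONCLUSION

Under SETH, the classical running times of greedy Brown clustering are optimal in the worst case, up to subpolynomial factors. No polynomial saving is possible in the all-pairs updates identified by Stratos *et al.* Their spectral method has no such obstacle, and sketching with fast matrix multiplication makes its advantage polynomial.

The hard corpora are constructed rather than sampled from a Brown model, and the upper bounds are asymptotic. The lower bounds allow an additive error in each merge, but not a fixed multiplicative error. It remains open how quickly one can produce a run whose merges are within a factor $1+\varepsilon$ of the best.

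## A PROOF OF THEOREM 6.1

Keep the active clusters in $m+1$ slots. Store their unigram counts, their bigram table, its row and column sums, and the quantities

$$X(u,v)=\sum_{c\in\mathcal C}\Big[\psi\big(N(u,c),N(v,c)\big)+\psi\big(N(c,u),N(c,v)\big)\Big].$$

By Eqs. (2) and (3), $L(u,v)$ can be computed in constant time from $X(u,v)$, the counts and sums for $u$ and $v$, and their $2\times2$ subtable. Keep all losses in a heap.

Changing table entry $(a,b)$ affects only pairs containing $a$ or $b$. Each such pair is updated in constant time, plus a heap operation. An entry change thus costs $\tilde O(m)$. So does changing a unigram count, or opening or closing a slot.

Give each word a weight equal to the number of distinct bigrams containing it. The weight of a cluster is the sum over its words. Weights are positive and total at most $2E$.

To activate a word, scan its bigrams and aggregate them by active cluster using union-find. These scans cost $\tilde O(E)$ in total. A word of weight $w$ then requires $O(\min\{m,w\})$ entry changes.

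To merge two clusters, add the row and then the column of the lighter one into the slot of the heavier one, clearing the old entries. If the lighter weight is $w$, this again takes $O(\min\{m,w\})$ changes. Whenever a word lies in the lighter cluster, the weight of its cluster at least doubles. The lighter weights therefore sum to at most $2E\log(2E)$.

There are fewer than $2n$ activations and merges. The total number of changes is $\tilde O(\min\{nm,E\})$, which proves the theorem. $\square$

## B PROOF OF THEOREM 6.2

**The embedding.** We use the following result of Cohen (2016). For $0<\eta<1/2$, there is a random matrix $S\in\mathbb R^{n\times r}$ with $r=O(m\log(m/\eta))$ columns and $O(\log(m/\eta))$ nonzero entries per row. For any fixed subspace of dimension at most $m$, with probability at least $1-\eta$, every $z$ in that subspace satisfies

$$0.99\|z\|\le\|S^\top z\|\le1.01\|z\|.$$

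Take $\eta=1/(3n^2)$ and form $Y=\hat\Omega S$. Compute its rank-$m$ SVD $\tilde U\Sigma\tilde V^\top$, and let $\mu_x$ be row $x$ of $\tilde U$ scaled to unit length (zero rows are left unchanged). Forming $Y$ takes $\tilde O(E+nm)$ operations. Forming and diagonalizing $Y^\top Y$, and then forming $Y\tilde V$, takes $\tilde O(nm^{\omega-1})$ operations by blockwise multiplication.

Now assume Eq. (9). Write

$$F=\hat\Omega-\Omega,\qquad\sigma=\sigma_m(\Omega),\qquad\bar o=\min_x\sqrt{O_{x,C(x)}}.$$

Partition the coordinates into $\lceil n/m\rceil$ blocks of size at most $m$. With probability at least $1-1/n$, the embedding inequality holds simultaneously for the row space of $\Omega$, for each row of $F$, and for each coordinate block. We work on this event.

The blocks and Cauchy–Schwarz give $\|S\|\le1.01\sqrt{2n/m}$. The entries of $O$ sum to $m$, so $\bar o\le\sqrt{m/n}$. Hence

$$\|FS\|\le0.07\cdot1.01\sqrt2\,\sigma\le0.1\sigma.$$

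Also $\sigma_m(\Omega S)\ge0.99\sigma$, so Weyl's inequality gives $\sigma_m(Y)\ge0.89\sigma$. We can now write

$$\tilde U=\sqrt O\,G+Z,\qquad G=\tilde A^\top S\tilde V\Sigma^{-1},\qquad Z=FS\tilde V\Sigma^{-1}.$$

Here $\|Z\|\le0.1/0.89<1/8$. Each row of $Z$ has norm at most $1.01\cdot0.07\,\bar o/0.89<0.08\,\bar o$.

Both $\tilde U$ and $\sqrt O$ have orthonormal columns. The singular values of the square matrix $G$ therefore lie in $[7/8,9/8]$. Its rows have norm at least $7/8$, and distinct rows have inner product at most

$$\tfrac12\big((9/8)^2-(7/8)^2\big)=\tfrac14.$$

Thus distinct rows of $G$ make an angle greater than $60^\circ$.

Row $x$ of $\tilde U$ is $\sqrt{O_{x,C(x)}}\,G_{C(x)}+Z_x$. Its angle with $G_{C(x)}$ is at most $\arcsin(0.08\cdot8/7)<6^\circ$. Words in one class therefore make angles below $12^\circ$, and words in different classes make angles above $48^\circ$. This proves Eq. (10).

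**The clustering.** Process the arrivals in batches of $m$. At the start of a batch, compute the Gram matrix of the active means and the next $m$ input vectors. This takes $O(m^\omega)$ operations. Every Ward cost can then be read in constant time from the Gram matrix and the cluster sizes.

A merged mean is a weighted average of two earlier means. That mean, and its inner products with all active and waiting vectors, can be computed in $O(m)$ operations. Each activation or merge changes only $O(m)$ costs, so a heap supplies the minimum in $\tilde O(m)$ operations per step.

A batch thus costs $\tilde O(m^\omega)$. The final $m-1$ merges form one more batch, and the total is $\tilde O(nm^{\omega-1})$. $\square$

## References

Banks, J., Garza-Vargas, J., Kulkarni, A., and Srivastava, N. (2020). Pseudospectral shattering, the sign function, and diagonalization in nearly matrix multiplication time. In *FOCS*.

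Bateni, M., Dhulipala, L., Gowda, K. N., Hershkowitz, D. E., Jayaram, R., and Łącki, J. (2024). It's hard to HAC with average linkage! arXiv:2404.14730.

Brown, P. F., deSouza, P. V., Mercer, R. L., Della Pietra, V. J., and Lai, J. C. (1992). Class-based n-gram models of natural language. *Computational Linguistics*, **18**(4), 467–479.

Ciosici, M. R. (2015). *Improving Quality of Hierarchical Clustering for Large Data Series*. Master's thesis, Aarhus University. arXiv:1608.01238.

Cohen, M. B. (2016). Nearly tight oblivious subspace embeddings by trace inequalities. In *SODA*.

Halko, N., Martinsson, P.-G., and Tropp, J. A. (2011). Finding structure with randomness: Probabilistic algorithms for constructing approximate matrix decompositions. *SIAM Review*, **53**(2), 217–288.

Karthik C. S. and Manurangsi, P. (2019). On closest pair in Euclidean metric: Monochromatic is as hard as bichromatic. In *ITCS*. arXiv:1812.00901.

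Lance, G. N. and Williams, W. T. (1967). A general theory of classificatory sorting strategies: 1. Hierarchical systems. *The Computer Journal*, **9**(4), 373–380.

Liang, P. (2005). *Semi-Supervised Learning for Natural Language*. Master's thesis, Massachusetts Institute of Technology.

Nelson, J. and Nguyen, H. L. (2013). OSNAP: Faster numerical linear algebra algorithms via sparser subspace embeddings. In *FOCS*.

Stratos, K., Kim, D., Collins, M., and Hsu, D. (2014). A spectral algorithm for learning class-based n-gram models of natural language. In *UAI*.

Vassilevska Williams, V. (2018). On some fine-grained questions in algorithms and complexity. In *Proceedings of the International Congress of Mathematicians*.

Vassilevska Williams, V., Xu, Y., Xu, Z., and Zhou, R. (2024). New bounds for matrix multiplication: From alpha to omega. In *SODA*.

Williams, R. (2005). A new algorithm for optimal 2-constraint satisfaction and its implications. *Theoretical Computer Science*, **348**(2–3), 357–365.
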